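# POSTERIOR TOP-K SELECTION UNDER CORRELATED REVIEWS: A SHARP BOUND ON THE GAIN FROM DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A committee that accepts $K$ of $n$ candidates can rank them by posterior mean or by posterior probability of being among the best $K$. The second rule maximizes expected overlap with the true top $K$. Its gain over the first is zero under exchangeable errors and can be proportional to $K$ under unequal variances. We ask how much gain correlation can create by itself. For Gaussian posteriors with equal variances and a correlation matrix within operator-norm distance $\lambda$ of the identity, the worst-case gain has exact order $\min\{\lambda,K,n-K\}$. Bounded dependence is therefore worth a bounded number of seats, whatever the means, pool size or capacity. We also show that marginal tail probabilities approximate the whole membership vector with bounded total error under bounded dependence, comparable variances and a density condition. The results cover Gaussian review models with reviewer effects, under any assignment of reviewers.

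## 1 INTRODUCTION

Let $q=(q_1,\dots,q_n)$ be the latent qualities of $n$ candidates, of whom $K$ will be selected after data $D$ are observed. Anonymous (2026) compares posterior Top-K selection with posterior-mean selection through their difference $\Delta_D$ in expected overlap with the latent top $K$. That paper proves that $\Delta_D=0$ for exchangeable residuals. For independent Gaussian residuals with unequal variances, it approximates membership probabilities by marginal tails and shows that $\Delta_D/K$ can have a positive limit.

Shared reviewers produce a case that neither result covers. Every paper may have the same posterior variance, yet papers with a common reviewer are more strongly correlated than other pairs. The model fitted to the Jester data by Anonymous (2026) has this kind of dependence. This raises three questions. **Q1, decoupling:** how strongly does a candidate interact with the selection cutoff? **Q2, approximation:** do marginal tails remain accurate under dependence? **Q3, magnitude:** how much can dependence alone cost the posterior mean?

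The main result answers Q3 up to a universal constant. Over Gaussian posteriors with equal variances, arbitrary means $m$ and correlation matrix $\Omega$,

$$\sup_{m,\ \|\Omega-I\|\le\lambda}\Delta_D\ \asymp\ \min\{\lambda,\,K,\,n-K\}\qquad(n\ge3).$$

Here $\Delta_D$ is the total gain, with no division by $K$. Correlations may reorder many candidates, but the combined value of these changes does not grow with the pool.

There are three contributions.

**(1) Exact decoupling.** An identity expresses the interaction between a candidate and the cutoff through a single covariance, that with the candidate at the cutoff (Section 4.1).

**(2) Boundary approximation under dependence.** The total error of the marginal approximation is controlled by $\|\Omega\|$. In regular pools it is $O(1)$, whereas the bounds of Anonymous (2026) sum to $O(\sqrt n)$ and require independence (Section 4.2).

**(3) Sharp magnitude.** Upper and lower bounds on $\Delta_D$ match for every pool size, capacity and strength of dependence (Section 4.3).

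## 2 Related Work

### 2.1 Threshold approximations to membership

Lin et al. (2006) study loss-based ranking. Henderson & Newton (2016) and Gu & Koenker (2023) use the probability of exceeding a fixed population quantile, which depends only on marginal posteriors. With independent coordinates, finite-pool membership probabilities are the inclusion probabilities of order sampling (Rosén, 1997). Menet et al. (2025) use the same tail scores as ours for $K=1$ and assess experimentally the effect of discarding correlations. Goldberger & Rudi (2026) use a related threshold for correlated posteriors to bound expected opportunity cost, which is a different loss. The closest work is Anonymous (2026), which lists dependence as outside the scope of its boundary theorem.

### 2.2 Dependent Gaussian order statistics

Comparison results cover the distribution of order statistics (Dębicki et al., 2015) and the probabilities of prescribed orderings under weak correlation (Harper & Lamzouri, 2015). Our target is the total error over all $n$ memberships, with arbitrary means.

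Several ideas in the proofs are borrowed. The decoupling identity is an instance of Stein's method for approximate independence (Pimentel, 2022; Tudor, 2023). We linearize the cutoff as in Bahadur (1966) and obtain concentration from Chen et al. (2015). The lower bound uses the familiar fact that near-duplicates split their chance of winning, which also appears in Menet et al. (2025).

## 3 Problem Setup

All probabilities are conditional on $D$. Let $q\sim N(m,\Sigma)$ and $1\le K<n$. Write

$$q_i=m_i+s_iX_i,\qquad X\sim N(0,\Omega),\qquad \Omega=(\rho_{ij}),\qquad \kappa=\frac{\max_is_i}{\min_is_i},$$

where $\Omega$ is a correlation matrix. Matrix norms are operator norms. The order statistics are $q_{(1)}>\dots>q_{(n)}$, and $p_i=\mathbb P(q_i\ge q_{(K)})$. A roster $A$ of size $K$ has expected overlap $R_D(A)=\sum_{i\in A}p_i$. Put

$$A_p=\mathrm{TopK}(p),\qquad A_{\rm mean}=\mathrm{TopK}(m),\qquad \Delta_D=R_D(A_p)-R_D(A_{\rm mean}).$$

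Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Define

$$a_i(t)=\frac{t-m_i}{s_i},\qquad \pi_i(t)=\bar\Phi(a_i(t)),\qquad \mu(t)=\sum_i\pi_i(t),\qquad N(t)=\#\{i:q_i>t\}.$$

The boundary $t_n$ solves $\mu(t_n)=K$. Set

$$v_i=\pi_i(t_n),\qquad A_v=\mathrm{TopK}(v),\qquad V=\sum_iv_i(1-v_i).$$

Thus $V$ measures the number of contested candidates.

We take $\Sigma$ positive definite. The bounds on $\Delta_D$ and $\|p-v\|_1$ extend to singular $\Sigma$ with positive diagonal by adding vanishing iid noise, which breaks ties at random.

## 4 Theory: Decoupling, Approximation and Magnitude

### 4.1 Decoupling a Candidate from the Cutoff

If a random cutoff $\tau$ were independent of $q_i$, then $\mathbb P(q_i>\tau)$ would equal $\mathbb E\pi_i(\tau)$. The discrepancy is governed by the kernel

$$H(x,a)=\frac{\varphi(a)}{\varphi(x)}\big(\mathbf 1\{x>a\}-\Phi(x)\big),\qquad |H|\le1.$$

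**Theorem 1** (Exact decoupling). *Let $\tau$ be a Lipschitz function of $q$ with $\mathbb P(q_i=\tau)=0$. Then*

$$\mathbb P(q_i>\tau)-\mathbb E\pi_i(\tau)=s_i^{-2}\,\mathbb E\big[H(X_i,a_i(\tau))\,(\Sigma\nabla\tau)_i\big].\tag{1}$$

*In particular, the midpoint $\tau=(q_{(K)}+q_{(K+1)})/2$ satisfies*

$$\sum_i|p_i-\mathbb E\pi_i(\tau)|\le\max_j\sum_i\frac{|\Sigma_{ij}|}{\Sigma_{ii}}.\tag{2}$$

*If the variances are equal, the right side of (2) also bounds $\Delta_D$.*

The midpoint depends locally on just two candidates, so the sum in (2) is controlled by a single column norm of $\Sigma$.

### 4.2 Boundary Approximation under Dependence

Column sums can have order $\sqrt n$ while $\|\Omega\|$ stays bounded. The next theorem needs only the operator norm.

**Theorem 2** (Spectral boundary approximation). *There is a constant $C_\kappa$, depending only on $\kappa$, such that the following hold for every Gaussian posterior and capacity.*

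*(a) Some random boundary $\tau$ satisfies $\sum_i|p_i-\mathbb E\pi_i(\tau)|\le C_\kappa\|\Omega\|$.*

*(b) The deterministic boundary satisfies*

$$\|p-v\|_1\le C_\kappa\|\Omega\|\log(n/V).\tag{3}$$

The density condition of Anonymous (2026) gives $n^{-1}\sum_i\varphi(a_i(t_n))/s_i\ge c$. Since $\varphi^2\le C\Phi\bar\Phi$, Cauchy–Schwarz then bounds $n/V$ in terms of $c\min_is_i$. In such pools the average error per candidate is $O(\|\Omega\|/n)$.

**Corollary 1** (Marginals nearly determine the gain). *The right side of (3) bounds both*

$$R_D(A_p)-R_D(A_v)\qquad\text{and}\qquad\Big|\Delta_D-\Big(\sum_{i\in A_v}v_i-\sum_{i\in A_{\rm mean}}v_i\Big)\Big|.$$

### 4.3 Sharp Magnitude under Equal Variances

**Theorem 3** (The gain from dependence). *Suppose $s_1=\dots=s_n$.*

*(a) For a universal constant $C$,*

$$\Delta_D\le C\min\{\|\Omega-I\|,\ K,\ n-K\}.$$

*(b) For every $n\ge3$, $1\le K<n$ and $\lambda>0$,*

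$$\sup_{m,\ \|\Omega-I\|\le\lambda}\Delta_D\ \ge\ \tfrac1{16}\min\{\lambda,\ K,\ n-K\}.$$

Part (a) requires no density condition, separation of means or lower bound on the eigenvalues. Memberships depend only on differences of qualities, so it also applies to $\Sigma=s^2\Omega+\theta\mathbf 1\mathbf 1^\top$. Taking $\Omega=I$ recovers the zero gain for equicorrelated posteriors proved by Anonymous (2026).

## 5 Application to Shared Reviewers

Consider ratings $y_{ij}=q_i+b_j+e_{ij}$, where qualities, reviewer effects and errors are independent Gaussians with known means and variances $\sigma_q^2,\sigma_b^2,\sigma_e^2$. Each paper is rated once by each of at most $r$ reviewers. The assignment is otherwise arbitrary.

**Corollary 2** (Any assignment of reviewers). *Let $B=1+r\sigma_q^2/\sigma_e^2$. For every set of observed ratings, $\|p-v\|_1\le C_B\log(n/V)$, where $C_B$ depends only on $B$. If the posterior variances are equal, then*

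$$\Delta_D\le1+r\sigma_q^2/\sigma_e^2.$$

Variances are equal whenever the symmetries of the assignment act transitively on papers, as in a cyclic design. In such a design with four reviews per paper and $\sigma_q^2/\sigma_e^2=1/4$, posterior-mean ranking loses at most two papers in expectation. This holds for every conference size and every variance of the reviewer effects.

## 6 Limitations

The conclusions are conditional on a jointly Gaussian posterior. Appendix B.2 shows that normal marginals and zero correlations do not suffice. The constants obtained for Theorems 2 and 3(a) are very large, so (2) is the bound to use numerically. We do not claim that the logarithm in (3) is optimal, and we report no experiments.

## 7 Conclusion

Unequal variances and non-exchangeable correlations both break the equivalence of the two rules, but on different scales. The former can cost the posterior mean a fixed fraction of the roster. The latter costs a number of seats of order at most $\|\Omega-I\|$, and this order is attained.

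## A PROOFS OF THE THREE MAIN RESULTS

Positive constants $c,C$ may change between lines and depend at most on $\kappa$. Put $\nu(a)=\Phi(a)\bar\Phi(a)$. We repeatedly use the Mills-ratio estimate $\varphi(a)\asymp(1+|a|)\nu(a)$.

If $A$ is a top-$K$ set of a score vector $w$, then, as in Proposition 1 of Anonymous (2026),

$$R_D(A_p)-R_D(A)\le\sum_{A_p\setminus A}(p_i-w_i)+\sum_{A\setminus A_p}(w_i-p_i)\le\|p-w\|_1.\tag{4}$$

With equal variances, $w_i=\mathbb E\pi_i(\tau)$ is an increasing function of $m_i$ for any common $\tau$. Hence (4) applies to this $w$ and $A=A_{\rm mean}$.

### A.1 The decoupling identity

**Lemma 1.** *Let $Z$ be standard normal.*

*(a) $|H|\le1$, and $H(\cdot,a)$ has total variation 2.*

*(b) $\mathbb EH(Z,a)=-a\varphi(a)$ and $\mathbb EH(Z,a)^2\le C\nu(a)$.*

*(c) For every compact interval $J$, $\ \mathbb E\sup_{a,a'\in J}(H(Z,a)-H(Z,a'))^2\le C\,\mathbb P(Z\in J)$.*

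*Proof.* The Mills ratio is monotone. Hence $H(\cdot,a)$ decreases from $0$ to $-\Phi(a)$, jumps to $\bar\Phi(a)$, and decreases to $0$. This proves (a).

For the mean, $\int(\mathbf 1\{x>a\}-\Phi(x))\,dx=\mathbb E(Z-a)=-a$. For the second moment, symmetry lets us take $a\ge0$, and then

$$\mathbb EH(Z,a)^2\le\varphi(a)^2\Big(C+\int_0^a\frac{dx}{\varphi(x)}\Big)\le\frac{C\varphi(a)}{1+a}.$$

In (c), the supremum is at most 4 when $Z\in J$. Otherwise $H(Z,\cdot)$ has one sign on $J$ and $\partial_aH=-aH$. Numbers of equal sign satisfy $(x-y)^2\le|x^2-y^2|$, so the supremum is at most $\int_J2|a|H(Z,a)^2da$. By (b), this has expectation at most $C\int_J\varphi$. □

*Proof of Theorem 1.* Write $q=\xi+X_i\Sigma e_i/s_i$, with $\xi$ independent of $X_i$, and fix $\xi$. As a function of $x=X_i$, the quantity $a(x)=a_i(\tau)$ is Lipschitz, with $a'=(\Sigma\nabla\tau)_i/s_i^2$ almost everywhere. The function

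$$\psi(x)=\Phi(\min\{x,a(x)\})-\Phi(x)\Phi(a(x))$$

is Lipschitz and vanishes at $\pm\infty$. Almost everywhere,

$$\psi'(x)=\varphi(x)\big[H(x,a)\,a'-\mathbf 1\{x>a\}+\bar\Phi(a)\big].$$

Integrating over $x$ and then over $\xi$ gives (1).

For the midpoint, $\mathbb P(q_i>\tau)=p_i$ and $\nabla\tau$ is a probability vector. Summing absolute values in (1) gives (2). The last claim follows from (4). □

### A.2 Concentration under a spectral bound

Theorem 1(i) of Chen et al. (2015) states, in particular, that if $\|\Omega\|\le L$, then all measurable $f_i\ge0$ satisfy

$$\mathbb E\prod_if_i(X_i)\le\prod_i\big(\mathbb Ef_i(X_i)^L\big)^{1/L}.\tag{5}$$

**Lemma 2.** *Suppose $\|\Omega\|\le L$. Let $S=\sum_ig_i(X_i)$ have centered summands, and put $\sigma^2=L^{-1}\sum_i\mathbb Eg_i(X_i)^2$. Then*

$$\mathbb ES^2\le L^2\sigma^2.\tag{6}$$

*If also $|g_i|\le4$, then*

$$\mathbb P(|S|>yL\sqrt x)\le Ce^{-y}\qquad\text{for }x\ge\max\{1,\sigma^2\},\ y\ge0,\tag{7}$$

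$$\mathbb E(|S|-405L)_+\le6L\sigma^2M^{-4}\qquad\text{if }M\ge e^{100},\ \sigma^2\le M^{-1/20}.\tag{8}$$

*Proof.* Apply (5) to $f_i=e^{\theta g_i/L}$. Expansion at $\theta=0$ proves (6) for bounded functions, and truncation gives the general case. If $|g_i|\le4$, we obtain

$$\log\mathbb Ee^{\theta S/L}\le\tfrac12\sigma^2\theta^2e^{4|\theta|}.$$

Taking $\theta=\pm x^{-1/2}$ proves (7).

For (8), take $\theta=(\log M)/100\ge1$. Since $\theta^2e^{4\theta}\le M^{1/20}$, we have $\mathbb E\cosh(\theta S/L)-1\le\sigma^2M^{1/20}$. Now use $(|z|-405)_+\le6e^{-405\theta}(\cosh\theta z-1)$. □

### A.3 Spectral boundary approximation

*Proof of Theorem 2.* Translate and rescale so that $t_n=0$ and $1\le s_i\le\kappa$. Put

$$L=\max\{2,\lceil\|\Omega\|\rceil\}\le2\|\Omega\|,\qquad M=V/L,\qquad z_i=a_i(0),\qquad \nu_i=\nu(z_i).$$

Then $V=\sum_i\nu_i\le\min\{K,n-K,n/4\}$ and

$$\sum_i\rho_{ij}^2=(\Omega^2)_{jj}\le L.\tag{9}$$

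For any cutoff $\tau$, the top-$K$ set and $\{i:q_i>\tau\}$ are nested. Therefore

$$\sum_i|p_i-\mathbb P(q_i>\tau)|\le\mathbb E|N(\tau)-K|.\tag{10}$$

At $\tau=0$, (6) bounds the right side by $L\sqrt M$. This proves both parts when $M$ is bounded. We may thus assume that $M$ exceeds a large constant depending on $\kappa$.

The plan is to apply (1) to an averaged cutoff, replace the kernel by a smooth function that does not involve the cutoff, and then replace the cutoff by a function of $N(0)$.

**An averaged cutoff.** Let

$$\mathcal I=[t_-,t_+]=\{t:|\mu(t)-K|\le LM^{3/5}\}.$$

Since $|\nu(a_i(t))-\nu_i|\le|\pi_i(t)-v_i|$ and $\sum_i|\pi_i(t)-v_i|=|\mu(t)-K|$,

$$V/2\le\sum_i\nu(a_i(t))\le2V\qquad(t\in\mathcal I).\tag{11}$$

It follows that $-\mu'\ge cV$ on $\mathcal I$, so $|\mathcal I|\le CM^{-2/5}$. Call $i$ *central* if $|z_i|\le M^{2/5}$. For central $i$ we have $\varphi(a_i(t))\ge c\varphi(z_i)$ on $\mathcal I$. Hence

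$$-\mu'\ge cF\ \text{ on }\mathcal I,\qquad F:=V+\sum_{i\text{ central}}\varphi(z_i).\tag{12}$$

Let $\tau^\circ$ be the average of $q_{(K+1)},\dots,q_{(K+L)}$, and let $\tau$ be its projection onto $\mathcal I$. Since $L\ge2$, $\mathbb P(q_i=\tau)=0$. Also $K\le N(\tau^\circ)\le K+L$, so

$$|N(\tau)-K|\le L+(N(t_+)-K)_++(K-N(t_-))_+.$$

By (7) and (11), each positive part has expectation at most $CL\sqrt M\exp(-cM^{1/10})$. Thus (10) is at most $CL$.

**A proxy for the cutoff.** Partition $\mathcal I$ into cells on each of which $\mu$ changes by at most $L/M$. This needs at most $M^2$ grid points, and we include $0$ among them. By (7) and a union bound, the following hold with probability at least $1-M^{-2}$:

$$|N(0)-K|\le\tfrac12LM^{3/5},\qquad |N(t)-\mu(t)-N(0)+K|\le LM^{1/3}\ \text{ at every grid point}.$$

Monotonicity extends the second bound to all of $\mathcal I$, with an extra factor 2. On this event $N(t_+)<K$ and $N(t_-)>K+L$. Consequently $\tau=\tau^\circ$ and

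$$|\mu(\tau)-(2K-N(0))|\le3LM^{1/3}.$$

Let $\Gamma(x)$ be the point of $\mathcal I$ where $\mu$ is closest to $2K-x$, and put $\tilde\tau=\Gamma(N(0))$. By (12), $\Gamma$ is $(C/F)$-Lipschitz, and $\Gamma(K)=0$. Using the last display on the good event and $|\mathcal I|\le C$ off it, and bounding $\mathbb E\tilde\tau^2$ by (6), we obtain

$$\mathbb E(\tau-\tilde\tau)^2\le CM^{-4/3},\qquad \mathbb E\tau^2\le C/M.\tag{13}$$

**Applying the identity.** Let $\gamma$ be the gradient of $\tau$ with respect to $X$. It has at most $L$ nonzero entries, each in $[0,\kappa/L]$. For every vector $y$,

$$|\langle\gamma,\Omega y\rangle|\le\kappa\sqrt L\,\|y\|_2,\qquad |\langle\gamma,y\rangle|\le405\kappa L+\frac\kappa L\sum_j(|y_j|-405L)_+.\tag{14}$$

Write $\mathbf H(t)=(H(X_i,a_i(t)))_i$ and $h(t)=\mathbb E\mathbf H(t)$. By (1), there is a deterministic matrix $U=\operatorname{diag}(u_i)$, with $u_i=\pm1/s_i$, such that

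$$\sum_i|\mathbb P(q_i>\tau)-\mathbb E\pi_i(\tau)|=\mathbb E\langle\gamma,\Omega U\mathbf H(\tau)\rangle.\tag{15}$$

For part (a), it remains to bound (15) by $CL$. Both $|a|\varphi(a)$ and $|a^2-1|\varphi(a)$ are at most $C\sqrt{\nu(a)}$. Lemma 1(b) and (11) therefore give

$$\|h(0)\|_2\le C\sqrt V,\qquad \|h(t)-h(0)\|_2\le C|t|\sqrt V\quad(t\in\mathcal I).\tag{16}$$

**Smoothing the kernel.** Let $\eta=M^{-1/6}$, and let $Z$ be an independent standard normal. Define

$$G_i(x)=\begin{cases}\mathbb EH\big(\sqrt{1-\eta^2}\,x+\eta Z,\ z_i\big),&i\text{ central},\\ h_i(0),&\text{otherwise}.\end{cases}$$

Write $G=(G_i(X_i))_i$, omitting the argument $X_i$ inside expectations. Then $|G_i|\le1$, $\mathbb EG_i=h_i(0)$, and

$$\mathbb EG_i^2\le C\nu_i,\qquad \mathbb E(G_i')^2\le C\nu_i/\eta^2,\qquad \mathbb E(G_i-\mathbf H_i(0))^2\le C\min\{\nu_i,\eta\}.\tag{17}$$

The bounds involving $\nu_i$ follow from Lemma 1(b), Jensen's inequality and differentiation of the Gaussian kernel. For noncentral $i$, we have $\nu_i\le\eta$. For central $i$, put $X'=\sqrt{1-\eta^2}X_i+\eta Z$. By Jensen's inequality and Lemma 1(a), the last expectation in (17) is at most

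$$4\sup_y\mathbb P(y\text{ lies between }X_i\text{ and }X')\le C\eta.$$

Here we used that $X_i+X'$ has bounded density and is independent of $X_i-X'$.

Let $\hat\tau$ be the endpoint nearer to $0$ of a cell containing $\tau$. With $W(t)=\mathbf H(t)-G-h(t)+h(0)$, decompose

$$\mathbf H(\tau)-G=[h(\hat\tau)-h(0)]+[\mathbf H(\tau)-\mathbf H(\hat\tau)]+W(\hat\tau).$$

We show that each term contributes at most $CL$ to (15).

For the first, (13), (14) and (16) give the bound $C\sqrt{LV}\,\mathbb E|\tau|\le CL$.

For the second, associate with each cell $J$ the variable

$$S_J=\sum_i\sup_{t,t'\in J}(\mathbf H_i(t)-\mathbf H_i(t'))^2.$$

Its summands lie in $[0,4]$, and Lemma 1(c) gives $\mathbb ES_J\le CL/M$. Thus (8) applies to $S_J-\mathbb ES_J$ with $\sigma^2\le C/M$. Summing over cells gives $\mathbb E\max_JS_J\le CL$. The first inequality in (14) now gives the bound $CL$.

For the third, $W_i(t)$ is a centered function of $X_i$ bounded by 4. Lemma 1(c) and (17) give

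$$\mathbb EW_i(t)^2\le C\big(|\pi_i(t)-v_i|+\min\{\nu_i,\eta\}\big).$$

On $\mathcal I$ these variances are each at most $C\eta$, and their sum is at most $CV$. By (9), the parameters of Lemma 2 for the sums $(\Omega UW(t))_j$ satisfy

$$\sigma_j^2\le C\eta\le M^{-1/20},\qquad \sum_j\sigma_j^2\le CV.$$

Apply the second inequality in (14), and sum (8) over $j$ and the grid points. The result is at most $CL+CM^2VM^{-4}\le CL$.

**Replacing the cutoff by its proxy.** It remains to bound $\mathbb E\langle\gamma,Y\rangle$, where $Y=\Omega UG$. Put

$$\Xi=\sum_iu_i\big(X_iG_i(X_i)-G_i'(X_i)\big).$$

Gaussian integration by parts gives

$$\mathbb E[f\,\Xi]=\mathbb E\langle\nabla f,Y\rangle\tag{18}$$

for bounded Lipschitz functions $f$ of $X$. The $i$th summand of $\Xi$ is centered and has variance $u_i^2\,\mathbb E[G_i^2+(G_i')^2]$. Hence (6) and (17) give $\mathbb E\Xi^2\le CL^2M^{4/3}$. By (13) and Cauchy–Schwarz,

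$$|\mathbb E\langle\gamma,Y\rangle|=|\mathbb E[\tau\,\Xi]|\le CL+|\mathbb E[\tilde\tau\,\Xi]|.$$

In $\tilde\tau=\Gamma(\sum_j\mathbf 1\{X_j>z_j\})$, replace each indicator by a linear ramp of width $\epsilon$. Apply (18) and let $\epsilon\downarrow0$. Since $Y$ is bounded and continuous,

$$|\mathbb E[\tilde\tau\,\Xi]|\le\frac CF\sum_j\varphi(z_j)\,\mathbb E_j|Y_j|,\qquad \mathbb E_j=\mathbb E[\,\cdot\mid X_j=z_j].\tag{19}$$

**Conditioning on one candidate.** We show that the sum in (19) is at most $CLF$. Let $\tilde G_i=G_i-h_i(0)$, which vanishes for noncentral $i$. Split

$$Y_j=(\Omega Uh(0))_j+\sum_{i:|\rho_{ij}|>1/4}\rho_{ij}u_i\tilde G_i+\sum_{i:|\rho_{ij}|\le1/4}\rho_{ij}u_i\tilde G_i.$$

The first part contributes at most $CLV$, by (16), Cauchy–Schwarz and $\sum_j\varphi(z_j)^2\le CV$.

For the second part, (9) shows that each index has at most $16L$ partners with $|\rho_{ij}|>1/4$. If $i$ is central, then

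$$\varphi(z_j)\le\varphi(z_i)+\varphi(z_j)\mathbf 1\{j\text{ central}\}.$$

Since $|\tilde G_i|\le2$, this part contributes at most $CLF$.

For the third part, let $\ell$ be the density of $N(\rho z,1-\rho^2)$ relative to $N(0,1)$. For $|\rho|\le1/4$, a Gaussian integral gives

$$\mathbb E(\ell(Z)-1)^2=(1-\rho^4)^{-1/2}e^{\rho^2z^2/(1+\rho^2)}-1\le C\rho^2e^{z^2/4}.$$

Cauchy–Schwarz and (17) then yield

$$|\mathbb E_j\tilde G_i|\le C|\rho_{ij}|\sqrt{\nu_i}\,e^{z_j^2/8},\qquad \mathbb E_j\tilde G_i^2\le C\sqrt{\nu_i}\,e^{z_j^2/8}.$$

Given $X_j$, the coordinates in this part have variances at least $15/16$ and covariance matrix at most $LI$. So (6) applies conditionally, with $2L$ in place of $L$. Put $\alpha_j=e^{z_j^2/8}\sum_i\rho_{ij}^2\sqrt{\nu_i}$. The conditional absolute mean of the third part is at most $C(\alpha_j+\sqrt{L\alpha_j})$. Now

$$\varphi(z_j)\sqrt{L\alpha_j}\le L\nu_j+\alpha_j\frac{\varphi(z_j)^2}{\nu_j},\qquad \Big(\varphi(z)+\frac{\varphi(z)^2}{\nu(z)}\Big)e^{z^2/8}\le C\sqrt{\nu(z)}.$$

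By (9), the contribution of this part is therefore at most

$$CLV+C\sum_{i,j}\rho_{ij}^2\sqrt{\nu_i\nu_j}\le CLV.$$

Thus (19) is at most $CL$, which proves (a).

**Passing to the deterministic boundary.** Write $\mathbb E\pi_i(\tau)-v_i=\pi_i'(0)\mathbb E\tau+r_i$. We have $|a|\varphi(a)\le C\nu(a)\log(1/\nu(a))$. Jensen's inequality and (11) give

$$\sup_{t\in\mathcal I}\sum_i|\pi_i''(t)|\le CV\log(n/V).$$

Taylor's formula with integral remainder and (13) then give $\sum_i|r_i|\le CL\log(n/V)$.

Since $\sum_iv_i=\sum_ip_i=K$, part (a) gives $|\sum_i(\mathbb E\pi_i(\tau)-v_i)|\le CL$. The terms $\pi_i'(0)\mathbb E\tau$ all have the same sign, so

$$\sum_i|\pi_i'(0)\mathbb E\tau|\le CL+\sum_i|r_i|.$$

Combining these estimates with (a) proves (b). □

*Proof of Corollary 1.* The first bound is (4). For the second, the map $w\mapsto\max_{|A|=K}\sum_Aw_i-\sum_{A_{\rm mean}}w_i$ is a maximum of linear forms with coefficients in $[-1,1]$. It is therefore 1-Lipschitz in $\ell_1$. □

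### A.4 The sharp bound under equal variances

*Proof of Theorem 3(a).* Rescale to unit variances and put $\lambda=\|\Omega-I\|$. The bound $\Delta_D\le\min\{K,n-K\}$ is immediate. If $\lambda>1/5$, then $\|\Omega\|\le6\lambda$, and the claim follows from Theorem 2(a) and (4). Assume from now on that $\lambda\le1/5$.

Match each $i\in A_{\rm mean}\setminus A_p$ with a distinct $j\in A_p\setminus A_{\rm mean}$. Then $m_i\ge m_j$ in every pair, and $\Delta_D=\sum_{(i,j)}(p_j-p_i)$. Let $J_k$ be the index of $q_{(k)}$.

**Comparing one pair.** Put $d=m_i-m_j$, $Z=(q_j-q_i)/2$ and $\bar q=(q_i+q_j)/2$. Equal variances make $\bar q$ independent of $Z$. For $k\notin\{i,j\}$, write

$$q_k=\xi_k+\beta^{ij}_kZ,\qquad \beta_k^{ij}=\frac{\rho_{kj}-\rho_{ki}}{1-\rho_{ij}},$$

so that $(\xi,\bar q)$ is independent of $Z$.

Let $a\le b$ be the $K$th and $(K-1)$st largest of the other $n-2$ qualities. Take $a=-\infty$ if $K=n-1$ and $b=\infty$ if $K=1$. Exactly one member of the pair is in the top $K$ when $\max(q_i,q_j)>a$ and $\min(q_i,q_j)<b$. Almost surely this is the event $|Z|>A$, where $A=\operatorname{dist}(\bar q,[a,b])$. Thus

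$$p_j-p_i=\mathbb E[\operatorname{sgn}(Z)\mathbf 1\{|Z|>A\}].$$

Fix $(\xi,\bar q)$, so that $A=A(z)$ is piecewise linear. Let $g$ be the density of $Z$. Since $\mathbb EZ\le0$, we have $\operatorname{sgn}(z)g(z)\le\operatorname{sgn}(z)g(|z|)$. The function $z\mapsto\int_{\max\{|z|,A(z)\}}^\infty g$ vanishes at $\pm\infty$. Integrating its derivative gives

$$\int_{|z|>A}\operatorname{sgn}(z)g(|z|)\,dz=-\int_{|z|<A}g(A)A'\,dz.$$

When $|Z|<A$, there are two cases. If both candidates are outside the top $K$, then $A=q_{(K)}-\bar q$ and $A'=\beta^{ij}_{J_K}$. If both are inside, then $A=\bar q-q_{(K+1)}$ and $A'=-\beta^{ij}_{J_{K+1}}$. Evaluating $g(A)/g(Z)$ in each case gives

$$p_j-p_i\le\mathbb E\big[w^+_{ij}(q_{(K+1)})\,\beta^{ij}_{J_{K+1}}\big]-\mathbb E\big[w^-_{ij}(q_{(K)})\,\beta^{ij}_{J_K}\big],\tag{20}$$

where

$$w^-_{ij}(t)=\mathbf 1\{q_i,q_j<t\}\exp\Big(-\frac{(t-q_j)(t-q_i+d)}{1-\rho_{ij}}\Big),$$

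$$w^+_{ij}(t)=\mathbf 1\{q_i,q_j>t\}\exp\Big(-\frac{(q_i-t)(q_j-t+d)}{1-\rho_{ij}}\Big).$$

Each weight in (20) vanishes when the accompanying index $J_K$ or $J_{K+1}$ belongs to the pair.

**Summing over pairs.** We bound the terms involving $w^-$. Those involving $w^+$ follow by the same argument, with rank $K+1$ and coordinates $(q_i-t,q_j-t)$. Define

$$y_k(t)=\sum_{(i,j):\,k\notin\{i,j\}}w^-_{ij}(t)\beta_k^{ij}.$$

This does not involve $q_k$. Let $\Omega^\circ$ be $\Omega-I$ with the entries joining matched candidates set to zero, so that $\|\Omega^\circ\|\le2\lambda$. Then

$$y(t)=\Omega^\circ\sum_{(i,j)}w^-_{ij}(t)\frac{e_j-e_i}{1-\rho_{ij}},\qquad \|y(t)\|_2\le C\lambda\Big(\sum_{(i,j)}w^-_{ij}(t)^2\Big)^{1/2}.$$

Let $f_k$ be the density of $q_k$ given all other qualities. The conditional variance is at least $4/5$, so $f_k\le1$. Write $N_{-k}$ and $N_{-ij}$ for counts that omit the indicated candidates. Conditioning and Cauchy–Schwarz give

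$$\begin{aligned}\mathbb E|y_{J_K}(q_{(K)})|&=\sum_k\mathbb E\int\mathbf 1\{N_{-k}(t)=K-1\}\,f_k(t)\,|y_k(t)|\,dt\\&\le C\lambda\,\mathbb E\int\mathbf 1\{|N(t)-K|\le1\}\Big(\sum_kf_k(t)+\sum_{(i,j)}w^-_{ij}(t)^2\Big)dt.\end{aligned}\tag{21}$$

It suffices to bound the last expectation by a constant. For the first sum, enlarge the event to $\{|N_{-k}(t)-K|\le2\}$ and undo the conditioning. The result is

$$\mathbb E\,\#\{k:|N(q_k)-K|\le2\}\le5.$$

**Bounding the weights by densities.** Fix a pair and condition on the other qualities. Let $f(x,y)$ be the conditional density of $(t-q_i,t-q_j)$. Its precision matrix is a principal submatrix of $\Omega^{-1}$, so has norm at most $5/4$. It follows that $\log f(x,y)-\frac54xy$ is convex along each line $x+y=r$. For $x,y\ge0$ on that line,

$$e^{-5xy/4}f(x,y)\le f(r,0)+f(0,r).$$

Also $w^-_{ij}(t)^2\le\mathbf 1\{x,y>0\}e^{-5xy/3}$, and $\int_0^re^{-5x(r-x)/12}dx\le C$ uniformly in $r$. Integrating first along each line and then over $r$ gives

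$$\mathbb E[w^-_{ij}(t)^2\mid q_{-ij}]\le C\big(\tilde f_i(t)+\tilde f_j(t)\big),$$

where $\tilde f_i,\tilde f_j$ are the densities of $q_i,q_j$ given $q_{-ij}$.

Enlarge the event in (21) to $\{|N_{-ij}(t)-K|\le3\}$ and undo the conditioning again. Since the pairs are disjoint, the second sum contributes at most

$$C\,\mathbb E\,\#\{k:|N(q_k)-K|\le4\}\le9C.$$

Together with (20), this proves $\Delta_D\le C\lambda$. □

*Proof of Theorem 3(b).* Replacing $(q,K)$ by $(-q,n-K)$ preserves $\Delta_D$ when the means are distinct. We may therefore assume $K\le n/2$. We first construct a core of $3k$ candidates with equal means and capacity $k$.

If $\lambda<1$, take $k=1$, $\rho_{12}=\lambda$ and $\rho_{13}=\rho_{23}=0$. The bivariate orthant formula gives $p_3=\frac14+\frac1{2\pi}\arcsin\frac{1+\lambda}2$. Selecting candidate 1 loses

$$p_3-p_1=\frac3{4\pi}\Big(\arcsin\frac{1+\lambda}2-\frac\pi6\Big)\ge\frac{3\lambda}{8\pi}>\frac\lambda{16}.$$

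If $\lambda\ge1$, take $k=\max\{1,\lfloor\min(\lambda+1,K)/2\rfloor\}$. Give $2k$ candidates one common standard normal residual, and give the other $k$ an independent one. Then $\|\Omega-I\|=2k-1\le\lambda$. With random tie-breaking, the membership probabilities in the two groups are $1/4$ and $1/2$. Selecting from the larger group loses $k/4\ge\min\{\lambda,K\}/16$.

In both cases $k\le K$ and $2k\le n-K$. Replace $\Omega$ by $(1-\epsilon)\Omega+\epsilon I$. Add $K-k$ independent candidates with very high means and $n-K-2k$ with very low means. Finally, perturb the means so that they are distinct and $A_{\rm mean}$ makes the stated choice in the core. Each step changes the loss by an arbitrarily small amount and preserves $\|\Omega-I\|\le\lambda$. □

## B THE REVIEW MODEL AND AN ADDITIONAL EXAMPLE

### B.1 Shared reviewers

*Proof of Corollary 2.* Integrate out the reviewer effects. The posterior precision $Q$ is $I/\sigma_q^2$ plus one block for each reviewer. A reviewer with $k$ papers contributes

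$$\frac1{\sigma_e^2}\Big(I_k-\frac{\sigma_b^2}{\sigma_e^2+k\sigma_b^2}\mathbf 1\mathbf 1^\top\Big).$$

This block has nonpositive off-diagonal entries and positive row sums. Hence $Q$ is strictly diagonally dominant, and its Neumann series shows that $\Sigma=Q^{-1}$ is entrywise nonnegative.

From $Q\mathbf 1\ge\mathbf 1/\sigma_q^2$ we obtain $\Sigma\mathbf 1\le\sigma_q^2\mathbf 1$. Also $\Sigma_{ii}\ge1/Q_{ii}\ge\sigma_q^2/B$. Therefore $\kappa^2$, $\|\Omega\|$ and the right side of (2) are all at most $B$. Theorems 1 and 2 give the two claims. □

### B.2 Joint normality cannot be dropped

**Example 1.** Let $n$ be a multiple of 8 and $K=n/8$. Give half of the candidates iid standard normal qualities. Give the others qualities $\xi_i|Z|$, with one shared standard normal $Z$ and fair signs $\xi_i$, all independent. Break quality ties at random. Every quality is standard normal, and the correlation matrix is $I$.

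Conditional on $Z$, the law of large numbers shows that the fraction of the first half in the latent top $K$ tends to $\min\{\bar\Phi(|Z|),1/4\}$. Since $\bar\Phi(|Z|)$ is uniform on $(0,1/2)$, this limit has mean $3/16$. The membership probabilities in the two halves therefore tend to $3/16$ and $5/16$. If ties among the posterior means favor the first half, then $\Delta_D/K\to1/8$.
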